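\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\du}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\Large Orders of double convergence for a family of optimal control problems
governed by an elliptic variational inequality in a polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Olguin and Tarzia proved, without a rate, that the finite element solutions of a family of
distributed optimal control problems for a mixed obstacle problem converge when the mesh size
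$h$ tends to $0$ and the heat transfer coefficient $\alpha$ tends to $\infty$. We obtain rates
for plane Lipschitz polygons, quasi-uniform meshes and a piecewise Lipschitz heat flux $q$,
with no relation between $h$ and $\alpha$, no discrete maximum principle and no hypothesis on the
free boundary. For instance, suppose that the two portions of the boundary meet at flat angles.
Then the optimal states converge in the energy norm with order $(h+\alpha^{-1}\log\alpha)^{1/2}$.
The optimal controls and states converge in $L^2$ with order $h^{1/2}+\alpha^{-1}\log\alpha$,
and with order $h|\log h|^{1/2}+\alpha^{-1}\log\alpha$ if $q\le0$. The first of these estimates is
sharp in each parameter, and so is the last one up to the factor $|\log h|^{1/2}$. We also show
that two discrete convexity inequalities left open by Olguin and Tarzia are false in general.
\end{abstract}

\section{Introduction}

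We work in the setting of \cite{BT,OT}, in two dimensions. Let $\Omega\subset\mathbb R^2$ be a
bounded connected Lipschitz polygon, not necessarily convex. Its boundary is divided into two
finite unions of segments $\Gamma_1$ and $\Gamma_2$, and $\Gamma_1$ has positive length. The data
are a constant temperature $b>0$, a constant $M>0$ and a piecewise Lipschitz heat flux $q$ on
$\Gamma_2$. Put
\[
V=H^1(\Omega),\quad V_0=\{v\in V: v|_{\Gamma_1}=0\},\quad K_+=\{v\in V:v\ge0\},
\]
\[
H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad R=L^2(\Gamma_1),
\]
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha(u,v)_R .
\]
Norms and scalar products without a subscript are those of $H$. To include the Dirichlet condition
$u=b$ on $\Gamma_1$, we set $V^\alpha=V$ for $\alpha<\infty$, $V^\infty=V_0$ and $a_\infty=a$. The
energy norm $\|v\|_{a_\alpha}=a_\alpha(v,v)^{1/2}$ dominates $\|v\|_V$ on $V^\alpha$, uniformly in
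$\alpha\in[1,\infty]$.

The state associated with a control $g\in H$ is the solution $u=u_{\alpha g}\in K_+\cap(b+V^\alpha)$ of
\begin{equation}\label{VI}
a_\alpha(u-b,v-u)\ge (g,v-u)-(q,v-u)_Q\qquad\forall v\in K_+\cap(b+V^\alpha).
\end{equation}
This is an obstacle problem in $\Omega$ with the condition $-\partial_nu=\alpha(u-b)$ on $\Gamma_1$.
On $\Gamma_2$ it contains the Signorini conditions $\partial_nu+q\ge0$, $u(\partial_nu+q)=0$, which
reduce to $-\partial_nu=q$ where $q\le0$.

\medskip\noindent Problem $(P_\alpha)$: minimize over $g\in H$ the functional
\begin{equation}\label{cost}
J_\alpha(g)=\tfrac12\|u_{\alpha g}\|^2+\tfrac M2\|g\|^2 .
\end{equation}
We write $(P)$, $J$, $u_g$ when $\alpha=\infty$, and we denote by $\bar g$, $\bar u$ the optimal
control and state of $(P)$. Replacing $V$ in \eqref{VI} by continuous piecewise linear functions
gives the discrete state $u_{h\alpha g}$, the functional $J_{h\alpha}$ and the problem
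$(P_{h\alpha})$. We denote by $\bar g_h$ \emph{any} global solution of $(P_{h\alpha})$ and by
$\bar u_h$ its state; both depend on $\alpha$. The main theorem of \cite{OT} (Theorem 3.6) says that
$\bar g_h\to\bar g$ in $H$ and $\bar u_h\to\bar u$ in $V$ when $(h,\alpha)\to(0,\infty)$.

The limits in one parameter were studied in \cite{BT,OT15}. The double limit is treated for
variational equalities in \cite{T,BGT} and, without a rate, for a hemivariational state problem in
\cite{BOT}. The term $\alpha^{-1}\log\alpha$ was found for the linear boundary value problem by
Costabel and Dauge \cite{CD}. For the control of the obstacle problem with pure Dirichlet
conditions, Meyer and Thoma \cite{MT} obtained almost first order by combining quadratic growth
with a discrete maximum principle; see also \cite{AKR}. For the related state constrained problems,
almost first order is known under $H^2$ regularity \cite{CMV}, while the order proved in \cite{BGS}
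for quasi-uniform meshes of nonconvex domains is the index of elliptic regularity.

The method of \cite{MT} meets three difficulties here. The discrete maximum principle fails when
$\alpha h$ is large. The contact set may reach $\Gamma_2$ and its corners. Finally, quadratic growth
bounds the error of the controls only by the square root of the $L^2$ error of the states, and the
latter is already degraded by the points where $\Gamma_1$ meets $\Gamma_2$.

Our purpose is to find the order of the double convergence. Call \emph{junctions} the points of
$\overline{\Gamma_1}\cap\overline{\Gamma_2}$, and let $\omega<2\pi$ be the largest interior angle at a
junction ($\omega=0$ if there is none). Define $\delta_\infty=0$ and
\begin{equation}\label{rates}
(\lambda,\delta_\alpha)=
\begin{cases}
(1/2,\ \alpha^{-1}) & \text{if }\omega<\pi,\\
(1/2,\ \alpha^{-1}\log\alpha) & \text{if }\omega=\pi,\\
(\pi/(2\omega),\ \alpha^{-\pi/\omega}) & \text{if }\omega>\pi .
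\end{cases}
\end{equation}
For quasi-uniform meshes, small $h$ and large $\alpha\le\infty$, we prove
\begin{align}
\|\bar u_h-\bar u\|_{a_\alpha}&\le C\,(h^\lambda+\delta_\alpha^{1/2}),\label{main1}\\
\|\bar g_h-\bar g\|+\|\bar u_h-\bar u\|&\le C\,(h^{1/2}+\delta_\alpha).\label{main2}
\end{align}
If $q\le0$, or more generally if $\bar u>0$ on the closure of $\{q>0\}$, we prove
\begin{equation}\label{main3}
\|\bar g_h-\bar g\|+\|\bar u_h-\bar u\|\le C\,(h|\log h|^{1/2}+h^{2\lambda}+\delta_\alpha).
\end{equation}
The case $q=0$ shows that the terms in $\alpha$ cannot be improved, and that $h^\lambda$ and
$h^{2\lambda}$ cannot be improved when $\omega\ge\pi$. We do not claim that $h^{1/2}$ in
\eqref{main2} or $h|\log h|^{1/2}$ in \eqref{main3} is optimal. The qualitative theorem of \cite{OT}
is stated for more general data (any dimension, regular meshes, $q\in Q$).

In Section 2 we study the states and the optimal controls, we answer the two open problems of
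\cite{OT}, and we derive estimates for the Neumann problem which replace the discrete maximum
principle. In Section 3 we prove \eqref{main1}--\eqref{main3} and the lower bounds. The square root
is avoided as follows. Since $b>0$, the contact set is far from $\Gamma_1$. The error created on
$\Gamma_1$ is therefore discrete harmonic near the contact set, and it can be removed there by a
change of the control of the same size.

\section{Properties of the discretization}

\subsection{Notation and known results}

Let $\tau_h$ be a shape regular, quasi-uniform family of triangulations of $\Omega$ having the
junctions among their nodes. Let $V_h$ be the space of continuous piecewise linear functions,
$V_h^\alpha=V_h\cap V^\alpha$, $K_{+h}=V_h\cap K_+$, and let $\Pi_h$ be the nodal interpolation. We
denote by $N_h$ the projection onto $V_h$ for $(u,v)_V=a(u,v)+(u,v)$. The solution operators $f\mapsto w$ of
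$a_\alpha(w,\cdot)=(f,\cdot)$ in $V^\alpha$ and in $V_h^\alpha$ are $\cT_\alpha$ and $\cT_{h\alpha}$,
and $\cT=\cT_\infty$.

The \emph{vertices} are the corners, the junctions and the break points of $q$; the \emph{sides} are
the segments between them. We write $B_r(x)=\{y\in\Ob:|y-x|\le r\}$, $\|\cdot\|_D$ for the norm of
$L^2(D)$, and
\[
\delta=h^{2\lambda}+\delta_\alpha\ge h,\qquad L_\rho=1+\log(\rho/h),\qquad L=L_1,\qquad \rho_j=2^jh .
\]
Let $j_*$ be the first index with $\rho_{j_*}\ge1+\operatorname{diam}\Omega$. The positive constants
$c,C,\gamma$ do not depend on $h$, on $\alpha\in[2,\infty]$ or on the choice of $\bar g_h$. We use the
following known facts.

\begin{itemize}
\item[(R1)] \emph{Mixed problem} \cite{D,G}. Let $w\in V_0$ satisfy $a(w,v)=(f,v)+(k,v)_Q$ on $V_0$.
Then $\|w\|_{H^{1+\beta}}\le C(\|f\|+\|k\|_Q)$ for $0<\beta<\lambda$. If $k$ is piecewise Lipschitz,
then $w=w_0+\sum c_iS_i$ with $w_0\in W^{2,t_0}(\Omega)$ for some $t_0\in(4/3,2)$. The sum is over the
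junctions with angle $\omega_i\ge\pi$, and $S_i$ is $r^{\lambda_i}\sin(\lambda_i\theta)$,
$\lambda_i=\pi/(2\omega_i)$, times a radial cut-off. Both $w_0$ and $c_i$ are bounded by the data.

\item[(R2)] \emph{Neumann problem} \cite{D,G,JK}. Let $(w,v)_V=\ell(v)$ on $V$. There is
$s\in(1/2,1)$ such that $\|w\|_{H^{1+t}}\le C\|\ell\|_{(H^{1-t})'}$ for $0\le t\le s$. By localization,
the constant is uniform for the dilated domains $\Omega/\rho$, $\rho\le\rho_{j_*}$. If $\ell$ has
densities in $H$ and $L^2(\partial\Omega)$, then $w\in H^{3/2}(\Omega)$. If $\ell=(f,\cdot)$, then
$w=w_0+\sum c_iS_i$ with $\|w_0\|_{H^2}+\sum|c_i|\le C\|f\|$. Here the sum is over the re-entrant
corners, and the $S_i$ are $r^{\kappa_i}\cos(\kappa_i\theta)$, $\kappa_i=\pi/\omega_i\in(1/2,1)$, times
radial cut-offs with disjoint supports. By duality, $\|w-N_hw\|\le Ch\|w\|_{H^{3/2}}$.

\item[(R3)] \emph{Green's function.} Let $\cG_x^\rho$ be the Neumann Green's function of
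$-\Delta+\rho^{-2}$ with pole $x\in\Ob$, where $\rho\le\rho_{j_*}$. Its integral is $\rho^2$. The
two-sided Gaussian bounds for the Neumann heat kernel \cite{GS}, integrated against $e^{-t/\rho^2}dt$, give
\[
0\le\cG_x^\rho(y)\le C\Big(1+\log^+\frac{\rho}{|x-y|}\Big)e^{-\gamma|x-y|/\rho},\qquad
\cG_x^\rho\ge c\ \text{ on }B_{2\rho}(x).
\]

\item[(R4)] \emph{Discrete Sobolev inequality} (\cite[\S4.9]{BS} and scaling). For $v\in V_h$ and
$h\le\rho\le\rho_{j_*}$, $\|v\|_\infty\le CL_\rho^{1/2}(\|\nabla v\|+\rho^{-1}\|v\|)$.

\item[(R5)] \emph{The control problems} \cite{KS,Mi,BT,OT15,OT}. The state $u_{\alpha g}$ is the least
nonnegative supersolution. Hence $J_\alpha-\frac M2\|\cdot\|^2$ is convex and $(P_\alpha)$ has a unique
solution. Problem $(P_{h\alpha})$ has at least one solution. The continuous and discrete states are
uniformly Lipschitz functions of $g\in H$ for the norm $\|\cdot\|_{a_\alpha}$.
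\end{itemize}

A smooth function $0\le\zeta\le1$ is an \emph{admissible cut-off} if $\partial_n\zeta=0$ on
$\partial\Omega$ and $\zeta$ is constant near each vertex. Given a compact subset of $\Ob$ and a
neighborhood of it, there is an admissible cut-off equal to $1$ near the set and supported in the
neighborhood. Indeed, take $1-\prod(1-\zeta_i)$, where the $\zeta_i$ are small radial bumps which are
supported in $\Omega$, centered on a side, or centered at a vertex. The next lemma is a form of the
local estimates of Nitsche and Schatz \cite{NS}.

\begin{lemma}\label{cut}
Let $r\ge h$, $0\le\zeta\le1$ and $|D^i\zeta|\le Cr^{-i}$ for $i=1,2$. Let $D$ be the union of the
triangles where $\zeta\not\equiv0$, and $D'$ the union of those among them where $\zeta\not\equiv1$. Let
$w\in V_h$.

a) Let $\zeta$ be admissible, and suppose that $a(w,v)=(f,v)+\int_{\partial\Omega}kv+\du\nu v$ for all
$v\in V_h$ supported in $D$, where $\nu$ is a measure carried by triangles on which $\zeta\equiv1$. Then
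\[
a(\Pi_h(\zeta w),v)=(f',v)+\int_{\partial\Omega}k'v+\du\nu v\qquad\forall v\in V_h ,
\]
where $f'=\zeta f$ and $k'=\zeta k$ outside $D'$, $\|k'\|_\infty\le C\|k\|_\infty$, and
\[
\|f'\|_{D'}\le C(\|f\|_{D'}+r^{-1}\|\nabla w\|_{D'}+r^{-2}\|w\|_{D'}).
\]

b) If $a(w,v)=(f,v)+(\mathbf f,\nabla v)$ for all $v\in V_h$ supported in $D$, then
$\|\zeta\nabla w\|\le C(r^{-1}\|w\|_D+r\|f\|_D+\|\mathbf f\|_D)$.
\end{lemma}

\begin{proof}
a) Since $\partial_n\zeta=0$, we have $a(\zeta w,v)-a(w,\zeta v)=-(2\nabla\zeta\cdot\nabla w+w\Delta\zeta,v)$.
On a triangle $T\subset D'$,
\[
\|\nabla(\zeta v-\Pi_h(\zeta v))\|_T\le Ch(r^{-1}\|\nabla v\|_T+r^{-2}\|v\|_T),
\]
and the left side vanishes on the other triangles. Using this for $v$ and $w$, and
$h\|\nabla v\|_T\le C\|v\|_T$, we get
\[
|a(\Pi_h(\zeta w),v)-a(w,\Pi_h(\zeta v))|\le C(r^{-1}\|\nabla w\|_{D'}+r^{-2}\|w\|_{D'})\|v\|_{D'} .
\]
So this difference is represented by an element of $L^2(D')$. Now use the equation with the test
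function $\Pi_h(\zeta v)$, and transpose $v\mapsto\Pi_h(\zeta v)$ on each triangle and boundary edge of $D'$.

b) Test with $\Pi_h(\zeta^2w)$ and use the inverse inequality together with
$\|\nabla(\zeta^2w-\Pi_h(\zeta^2w))\|_T\le Ch(r^{-1}\|\zeta\nabla w\|_T+r^{-2}\|w\|_T)$.
\end{proof}

\subsection{States and optimal controls}

The \emph{multiplier} of a state $u=u_{\alpha g}$ is
$\du{\xi_{\alpha g}}v=a_\alpha(u-b,v)-(g,v)+(q,v)_Q$, $v\in V^\alpha$. The multiplier of a discrete state
is defined likewise on $V_h^\alpha$. It has the form $v\mapsto\sum_z\xi_zv(z)$, where $\xi_z\ge0$ and the
sum is over the nodes at which the state vanishes.

\begin{lemma}\label{states}
a) The multiplier $\xi_{\alpha g}$ is given by densities $0\le\xi_\Omega\le g^-$ in $\Omega$ and
$0\le\xi_\Gamma\le q^+$ on $\Gamma_2$, which vanish where $u_{\alpha g}>0$.

b) For $0<\beta<\lambda$ and $g$ in a bounded subset of $H$,
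\[
\|u_{\alpha g}\|_{H^{1+\beta}}+\|u_{h\alpha g}\|_{C^{0,\beta}(\Ob)}\le C,\quad
\|u_{\alpha g}-u_g\|_V\le C\alpha^{-\beta},\quad \|u_{h\alpha g}-u_{\alpha g}\|_V\le Ch^\beta .
\]
The same holds for the problems without obstacle, with any data in $H\times Q$.
\end{lemma}

\begin{proof}
a) This is the Lewy--Stampacchia argument. Let $u=u_{\alpha g}$, $\xi=\xi_{\alpha g}$,
$\vartheta=\min(u/\epsilon,1)$ with $\epsilon<b$, and let $v\in V^\alpha$ be Lipschitz and nonnegative. The
functions $u\pm tv\vartheta$ are admissible for small $t$, so $\du\xi{v\vartheta}=0$. Dropping two
nonpositive terms,
\[
0\le\du\xi v=\du\xi{v(1-\vartheta)}\le\int_\Omega(1-\vartheta)(\nabla u\cdot\nabla v-gv)
+\int_{\Gamma_2}(1-\vartheta)qv .
\]
Let $\epsilon\to0$ and recall that $\nabla u=0$ a.e.\ on $\{u=0\}$.

b) Extend $\xi_g$ to $V$ by its densities. By a) and (R1), $u_g$ is bounded in $H^{1+\beta}$. Its \emph{flux}
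\[
\Phi(v)=a(u_g,v)-(g,v)+(q,v)_Q-\du{\xi_g}v
\]
is bounded on $H^{1-\beta}(\Omega)$, because $\beta<1/2$, and it vanishes on $V_0$. Hence
$|\Phi(v)|\le C\|v\|_{H^{1/2-\beta}(\Gamma_1)}\le C\|v\|_R^{2\beta}\|v\|_V^{1-2\beta}$. So its norm
$\|\Phi\|_*$ in the dual of $(V^\alpha,\|\cdot\|_{a_\alpha})$ is at most $C\alpha^{-\beta}$. For
$e=u_g-u_{\alpha g}$ we have $\|e\|_{a_\alpha}^2=\du{\xi_g-\xi_{\alpha g}}e+\Phi(e)\le\Phi(e)$, whence
$\|e\|_{a_\alpha}\le C\alpha^{-\beta}$.

For $\alpha<\infty$ the flux of $u_{\alpha g}$ has the two expressions
\[
\Phi_\alpha(v)=\alpha(e,v)_R=\Phi(v)+\du{\xi_g-\xi_{\alpha g}}v-a(e,v).
\]
Let $\|v\|_{H^{1-\beta}}\le1$. Extension and mollification at scale $1/\alpha$ give $v=v_1+v_2$ with
$\|v_1\|_{H^{1-\beta}}\le C$, $\|v_1\|_V\le C\alpha^\beta$ and $\|v_2\|_R\le C\alpha^{\beta-1/2}$. The first
expression for $v_2$ and the second for $v_1$ yield $|\Phi_\alpha(v)|\le C$. By (R2), $u_{\alpha g}$ is
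bounded in $H^{1+\beta}\subset C^{0,\beta}$.

Subtract the equations of $u_{h\alpha g}$ and $u_g$ and test with $u_{h\alpha g}-\Pi_hu_g$, as in Falk
\cite{F}. The signs of the multipliers give
\begin{equation}\label{falk}
\|u_{h\alpha g}-u_g\|_{a_\alpha}^2\le
C\big(\|u_g-\Pi_hu_g\|_V^2+\|\Phi\|_*^2+\du{\xi_g}{\Pi_hu_g-u_g}\big).
\end{equation}
If $\alpha h\ge1$, the right side is at most $C(h^{2\beta}+h^{1/2+\beta})\le Ch^{2\beta}$. If $\alpha h\le1$,
the same argument with $u_{\alpha g}$ in place of $u_g$ gives
$\|u_{h\alpha g}-u_{\alpha g}\|_{a_\alpha}^2\le C(h^{2\beta}+\alpha h^{1+2\beta}+h^{1/2+\beta})$. In both cases
$\|u_{h\alpha g}-u_{\alpha g}\|_V\le Ch^\beta$. The H\"older bound follows from the inverse inequality
$\|v\|_{C^{0,\beta}}\le Ch^{-\beta}\|v\|_V$ for $v=u_{h\alpha g}-\Pi_hu_{\alpha g}$. Without obstacle the proof
is the same, with zero multipliers.
\end{proof}

Comparison with the control $0$ shows that $\bar g_h$ is bounded in $H$. By (R5) and Lemma \ref{states},
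\begin{equation}\label{rough}
\tfrac M2\|\bar g_h-\bar g\|^2\le J(\bar g_h)-J(\bar g)
\le(J-J_{h\alpha})(\bar g_h)+(J_{h\alpha}-J)(\bar g)\le C(h+1/\alpha)^\beta .
\end{equation}
Thus $\bar u_h\to\bar u$ in $V$ and, by the H\"older bound, uniformly. In the same way, for fixed $\alpha$
the discrete optimal pairs tend to that of $(P_\alpha)$ when $h\to0$.

Let $\bar\xi$, $\bar\xi_h$ be the multipliers of $\bar u$, $\bar u_h$. The \emph{contact set}
$\cC=\{x\in\Ob:\bar u(x)=0\}$ is compact and disjoint from $\overline{\Gamma_1}$. Any fixed neighborhood of
$\cC$ contains $\supp\bar\xi_h$ when $h$ is small and $\alpha$ is large, which we assume whenever
$\bar\xi_h$ is used. Fix admissible cut-offs $\chi_0,\dots,\chi_3$ such that $\chi_0=1$ near $\cC$,
$\chi_{i+1}=1$ near $\supp\chi_i$, and $\supp\chi_3$ meets neither $\overline{\Gamma_1}$ nor the vertices
outside $\cC$. If $\cC=\emptyset$, take $\chi_i=0$.

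\begin{lemma}\label{opt}
a) We have $\bar g_h\in V_h^\alpha$, $\|\bar g_h\|_V\le C$, and $\bar g_h=0$ on $\supp\bar\xi_h$.

b) The function $p=-M\bar g$ belongs to $V_0\cap L^\infty(\Omega)$, $p\ge0$ and $\du{\bar\xi}p=0$. There is a
finite measure $\mu\ge0$, supported in $\cC$, such that
\begin{equation}\label{adj}
a(p,v)=(\bar u,v)-\int v\,d\mu\qquad\forall v\in V_0\cap C(\Ob).
\end{equation}
\end{lemma}

\begin{proof}
a) The discrete state depends only on the $H$-projection of the control onto $V_h^\alpha$, so
$\bar g_h\in V_h^\alpha$. Let $z$ be a node with $\bar u_h(z)=0$, and let $d_z\in V_h^\alpha$ represent the
evaluation at $z$. The controls $\bar g_h-td_z$, $t\ge-\xi_z$, all have the state $\bar u_h$. Hence
$\bar g_h(z)\le0$, with equality if $\xi_z>0$. It follows that, for small $t>0$, $\bar u_h-t\bar g_h$ is the
state of $\bar g_h-tf$, where $f\in V_h^\alpha$ and $\cT_{h\alpha}f=\bar g_h$. Differentiating the cost at
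$t=0^+$ gives $M\|\bar g_h\|_{a_\alpha}^2\le-(\bar u_h,\bar g_h)\le C$.

b) Take $\alpha=\infty$ in a). Then $\bar g_h\rightharpoonup\bar g$ in $V_0$, and passing to the limit in
$0=\du{\bar\xi_h}{\bar g_h}=a(\bar u_h,\bar g_h)-\|\bar g_h\|^2+(q,\bar g_h)_Q$ gives $\du{\bar\xi}p=0$. By
(R5), the state of $\min(\bar g,0)$ lies between $0$ and $\bar u$, so $\bar g\le0$.

If $\bar u+\cT f\ge0$, then $0\le u_{\bar g+f}\le\bar u+\cT f$ by (R5). So $f=0$ minimizes
$\frac12\|\bar u+\cT f\|^2+\frac M2\|\bar g+f\|^2$ under the constraint $\bar u+\cT f\ge0$ in $C(\Ob)$. The
function $f=-\Delta\chi_0$ is a Slater point. The Lagrange multiplier $\mu$ satisfies
\[
(\bar u,\cT f)-(p,f)=\int\cT f\,d\mu\qquad\forall f\in H.
\]
Taking $f\ge0$ gives $p\le\cT\bar u$, so $p$ is bounded. We have also proved \eqref{adj} on the range of
$\cT$. For general $v$, use the approximations $(I+\epsilon\cT^{-1})^{-1}v$, which converge in $V_0$. They
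also converge uniformly. Indeed, these resolvents are contractions for the maximum norm, and they converge
uniformly on smooth functions with zero normal derivative that vanish near $\overline{\Gamma_1}$; such
functions approximate $v$ uniformly by the Stone--Weierstrass theorem.
\end{proof}

Let $y_h\in b+V_h^\alpha$ be the solution of the linear problem
\[
a_\alpha(y_h-b,v)=(\bar g,v)-(q,v)_Q+\du{\bar\xi}v\qquad\forall v\in V_h^\alpha .
\]
By Lemma \ref{states}, $y_h\to\bar u$ uniformly when $(h,\alpha)\to(0,\infty)$.

\begin{lemma}\label{linear}
We have $\|(\cT_{h\alpha}-\cT)f\|\le C\delta\|f\|$, $\|y_h-\bar u\|\le C\delta$ and
$\|u_{h\alpha\bar g}-\bar u\|_{a_\alpha}\le C\delta^{1/2}$.
\end{lemma}

\begin{proof}
Let $w=\cT f$ with $\|f\|\le1$, or $w=\bar u-b$, and let $\Phi$ be its flux. We claim that
\begin{equation}\label{app}
\|w-\Pi_hw\|_V\le Ch^\lambda,\qquad\|\Phi\|_*\le C\delta_\alpha^{1/2}.
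\end{equation}
The function $\chi_3\bar u$ belongs to $H^{3/2}$ by (R2) and vanishes near $\Gamma_1$. The decomposition in
(R1) applies to $(1-\chi_3)\bar u-b$ and to $\cT f$. This gives the first bound. It also shows that
$\Phi(v)=\int_{\Gamma_1}v\,\partial_nw$, where $\partial_nw$ is the sum of an element of $R$ and of terms bounded
by $Cr^{\lambda_i-1}$. The trace inequality in a sector of radius $1/\alpha$ and the Cauchy--Schwarz
inequality give
\[
\int_0^{r_0}r^{\lambda_i-1}|v|\,dr\le
C\Big[\alpha^{-\lambda_i}+\Big(\frac1\alpha\int_{1/\alpha}^{r_0}r^{2\lambda_i-2}dr\Big)^{1/2}\Big]\|v\|_{a_\alpha}
\le C\delta_\alpha^{1/2}\|v\|_{a_\alpha}
\]
for a fixed small $r_0$ and $\alpha>1/r_0$. This proves \eqref{app}.

Let $e=\cT f-\cT_{h\alpha}f$ or $e=\bar u-y_h$. Then $a_\alpha(e,v)=\Phi(v)$ on $V_h^\alpha$, so
$\|e\|_{a_\alpha}\le C\delta^{1/2}$. If $w'=\cT f'$ has flux $\Phi'$, then $\Phi(\Pi_hw')=0$ and
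\[
(f',e)=a_\alpha(w'-\Pi_hw',e)-\Phi'(e)\le C\delta\|f'\| .
\]
The last assertion follows from \eqref{falk} and \eqref{app}, since $\chi_3\bar u\in H^{3/2}$ gives
$\du{\bar\xi}{\Pi_h\bar u-\bar u}\le Ch$.
\end{proof}

\subsection{The discrete cost functional need not be convex}

In \cite[(3.4), (3.5)]{OT} it is asked whether, for $g_1,g_2\in H$, $t\in[0,1]$ and $g_3=tg_1+(1-t)g_2$,
\begin{align}
u_{h\alpha g_3}&\le tu_{h\alpha g_1}+(1-t)u_{h\alpha g_2},\label{Q1}\\
\|u_{h\alpha g_3}\|&\le\|tu_{h\alpha g_1}+(1-t)u_{h\alpha g_2}\| .\label{Q2}
\end{align}
Let $\alpha<\infty$, let $\varphi_i$ be the nodal basis, and put $A_{ij}=a_\alpha(\varphi_i,\varphi_j)$ and
$m_{ij}=(\varphi_i,\varphi_j)$.

\begin{theorem}\label{convex}
a) Inequality \eqref{Q1} holds for all $g_1,g_2,t$ if and only if $A_{ij}\le0$ for all $i\ne j$. In
particular, it fails on every mesh when $\alpha h$ is large enough.

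b) If $A_{ij}/A_{jj}>m_{ij}/m_{jj}$ for some $i\neq j$, then \eqref{Q2} fails and $J_{h\alpha}$ is not convex,
whatever $M$ is. This occurs for $\alpha l>15$ if $\Omega$ is a square, $\Gamma_1$ is one of its sides, and the
mesh consists of at least four squares of side $l$ cut by parallel diagonals.
\end{theorem}

\begin{proof}
Identify functions with their nodal vectors. Suppose that $A_{ij}\le0$ for $i\ne j$. Let $e$ be the left side
of \eqref{Q1} minus the right side, and $e^+$ its nodal positive part. The multiplier of $u_{h\alpha g_3}$
vanishes where $e>0$. Thus $e^+\cdot Ae^+\le e^+\cdot Ae\le0$ and $e^+=0$; this is the usual comparison
argument.

Suppose now that $\kappa=A_{ij}/A_{jj}>0$, and put $d=\varphi_i-\kappa\varphi_j$. Then $(Ad)_j=0$ and
$(Ad)_i>0$. Let $\mathbf n$ have entries $0$ at $i,j$ and $1$ elsewhere. Choose controls $g(t)$, affine in $t$,
whose total load vector (including the terms in $q$ and $b$) is $A(\varphi_j+td)-\mathbf n$. For small $|t|$
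the state is $\varphi_j+t^+d$, since the corresponding multiplier is $\mathbf n$ for $t\ge0$ and
$\mathbf n-tAd$ for $t\le0$. The mean of the states of $g(t)$ and $g(-t)$ is $\varphi_j+|t|d/2$. At the node
$j$ it is smaller than the state $\varphi_j$ of $g(0)$, so \eqref{Q1} fails.

If moreover $(\varphi_j,d)=m_{ij}-\kappa m_{jj}<0$, then \eqref{Q2} fails, and the derivative of
$J_{h\alpha}(g(t))$ jumps downwards at $t=0$. Finally, $A_{ij}=a(\varphi_i,\varphi_j)+\alpha l/6$ for the
endpoints of an edge of length $l$ in $\Gamma_1$. In the example, with $j$ not a corner,
$A_{ij}=-\frac12+\frac{\alpha l}6$, $A_{jj}=2+\frac{2\alpha l}3$ and $m_{ij}/m_{jj}=\frac16$.
\end{proof}

\subsection{A substitute for the discrete maximum principle}

For $x\in\Ob$ and $h\le\rho\le\rho_{j_*}$, define $G_x^\rho\in V_h$ by
$a(G_x^\rho,v)+\rho^{-2}(G_x^\rho,v)=v(x)$ for all $v\in V_h$.

\begin{lemma}\label{green}
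Put $\eta=h/\rho$. There is $\varepsilon>0$, depending only on $\Omega$, such that:

a) $|G_x^\rho(y)|\le CL_\rho\,e^{-\gamma|x-y|/\rho}$ and $\|G_x^\rho-\cG_x^\rho\|\le C\rho\,\eta^{1/2}$.

b) Let $m\ge0$ be a measure on $\Ob$ with $m(B_r(y))\le r/\rho$ for all $y$ and $h\le r\le\rho$. For $f\in H$,
the function $E(y)=\rho^{-2}(\cG_y^\rho-G_y^\rho,f)$ satisfies
$\|E\|_{L^2(m)}\le C\eta^{1+\varepsilon}\rho^{-1}\|f\|$.
\end{lemma}

\begin{proof}
Let $G=G_x^\rho$, and let $I(r)$ be the integral of $|\nabla G|^2+\rho^{-2}G^2$ outside $B_r(x)$. By (R4),
$I(0)=G(x)\le CL_\rho$. Test with $\Pi_h(\zeta G)$, where $\zeta=0$ on $B_{r+2\rho}(x)$ and $\zeta=1$ outside
$B_{r+3\rho}(x)$. This gives $I(r+5\rho)\le C(I(r)-I(r+5\rho))$, so $I$ decays exponentially in $r/\rho$.
Applying (R4) to $\Pi_h(\zeta G)$ proves the first bound.

For the other two bounds, dilate the domain by $1/\rho$ and normalize $\rho^{-1}\|f\|=1$. Then $E=w-w_h$ is
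the Galerkin error, on a mesh of size $\eta$, for the Neumann problem $-\Delta w+w=f$ with a source of unit
norm. Choose $\beta<1/2$ with $s+\beta=1+\varepsilon>1$. By (R2), interpolation and duality,
\[
\|E\|_{H^1}\le C\eta^s,\qquad\sum_T(\operatorname{osc}_TE)^2\le C\eta^{2s},\qquad
\|E\|_{H^{1-\beta}}\le C\eta^{1+\varepsilon}.
\]
By (R4) applied to $\Pi_hw-w_h$, we have $\|E\|_\infty\le CL_\rho^{1/2}\eta^s\le C\eta^{1/2}$, which completes a).

Let $E_r(y)$ be the mean of $E$ on $B_r(y)$. Then $|E_r-E_{2r}|^2(y)\le Cr^{-2\beta}|E|^2_{H^{1-\beta}(B_{2r}(y))}$.
By Fubini's theorem, $\|E_r-E_{2r}\|_{L^2(m)}\le Cr^{1/2-\beta}\eta^{1+\varepsilon}$ for $\eta\le r\le1$. Similarly,
$\|E_r\|_{L^2(m)}\le C\eta^{1+\varepsilon}$ for $1\le r\le2$, and
$\|E-E_\eta\|_{L^2(m)}^2\le C\eta\sum_T(\operatorname{osc}_TE)^2\le C\eta^{1+2s}$. Summing over $r=2^j\eta$
proves b).
\end{proof}

Leykekhman and Pruitt \cite{LP} studied positivity of discrete Green's functions, and a discrete Harnack
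inequality, on general plane meshes. We need positivity up to a Neumann boundary together with decay, and
we obtain both by mixing scales.

\begin{lemma}\label{positive}
There is $n_0$, independent of $h$, with the following property. For $\rho=\rho_n$, $n_0\le n\le j_*$, and
$x\in\Ob$, there exist $\phi,\psi\in K_{+h}$ such that $a(\phi,v)+(\psi,v)=v(x)$ for all $v\in V_h$, and
\[
\phi\ge c,\quad\psi\ge c\rho^{-2}\ \text{ on }B_\rho(x),\qquad \phi(y)\le CL_\rho(1+|x-y|/\rho)^{-4}.
\]
\end{lemma}

\begin{proof}
Put $G_j=G_x^{\rho_j}$, $D_0=G_0$ and $D_j=G_j-G_{j-1}$. For $j\ge1$ the resolvent identity gives
$D_j(y)=3\rho_j^{-2}(G_x^{\rho_{j-1}},G_y^{\rho_j})$. By Lemma \ref{green} a), this differs by at most $C2^{-j/2}$
from the same expression with $\cG$ in place of $G$. By (R3), the latter is nonnegative, and it is at least
$c$ on $B_{\rho_j}(x)$. Also $|D_j(y)|\le C(1+j)e^{-\gamma|x-y|/\rho_j}$. Taking the geometric mean of the two
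bounds for the negative part, we obtain
\begin{equation}\label{Dj}
D_j(y)\ge c\,\mathbf 1_{B_{\rho_j}(x)}(y)-C2^{-j/5}e^{-\gamma|x-y|/(2\rho_j)} .
\end{equation}
After enlarging $C$, this also holds for $j=0$.

For $\theta\in\{2^{-5},2^{-7}\}$ let $\phi_\theta=\sum_{j=n}^{j_*}\theta^{j-n}G_j=\sum_{j=0}^{j_*}W_jD_j$. Here
$w_j\le W_j\le2w_j$, with $w_j=\theta^{(j-n)^+}$. Given $y$, let $i$ be the first index with $|x-y|\le\rho_i$. For
$j<i$ we have $w_j\le\theta^{j-i}w_i$ and $|x-y|/\rho_j\ge2^{i-j-1}$. For $j\ge i$ we have $w_j\le w_i$. Therefore
\eqref{Dj} gives
\[
\phi_\theta(y)\ge w_i\big(c\max\{1,n-i\}-C2^{-i/5}\big).
\]
Considering $i\le n/2$ and $i>n/2$ separately, we see that this is at least $cw_i/2$ if $n\ge n_0$ and $n_0$ is
large. Take $\phi=\phi_{2^{-5}}$ and $\psi=\rho^{-2}\phi_{2^{-7}}$, both divided by
$\sum_{j=n}^{j_*}2^{-5(j-n)}\in[1,2]$. The upper bound follows by summing the first bound of Lemma \ref{green} a).
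\end{proof}

The next estimate allows contact on the boundary and at re-entrant corners. The idea of lifting the discrete
solution and then using the continuous maximum principle comes from pointwise a posteriori analysis \cite{NSV}.

\begin{theorem}\label{neumann}
Let $\ell(v)=(f,v)+\int_{\partial\Omega}kv$, with $f\in H$ and $k\in L^\infty(\partial\Omega)$. Let $U$ and $U_h$
minimize $\frac12\|v\|_V^2-\ell(v)$ over $K_+$ and $K_{+h}$, respectively. Then
\[
\|U-U_h\|\le Ch(\|f\|+\|k\|_\infty).
\]
\end{theorem}

\begin{proof}
We may assume that $\|f\|+\|k\|_\infty=1$ and that $h$ is small. Let $\nu\ge0$ be the multiplier of $U_h$,
regarded as a sum of Dirac masses. Put $F=\ell-U_h\,dx+\nu$, so that $a(U_h,v)=\du Fv$ on $V_h$. Note that
$|F-\nu|(B_r(x))\le Cr$ for all $x$ and $r$.

\emph{Step 1: Harnack inequalities.} Testing with the function $\phi$ of Lemma \ref{positive} gives
\[
\nu(B_\rho(x))+\rho^{-2}\int_{B_\rho(x)}U_h\le C(U_h(x)+\rho L_\rho),
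\]
first for $\rho=\rho_n$ and then, changing $C$, for all $\rho\ge h$. Recall that $U_h=0$ on $\supp\nu$ and that
$U_h(y)=\du F{G_y^\rho}+\rho^{-2}(U_h,G_y^\rho)$. With Lemma \ref{green} a) we deduce, for all $x\in\Ob$ and $\rho\ge h$,
\begin{equation}\label{harnack}
\nu(B_\rho(x))+|F|(B_\rho(x))\le C\rho L_\rho,\qquad\max_{B_\rho(x)}U_h\le CL_\rho(U_h(x)+\rho L_\rho).
\end{equation}

\emph{Step 2: the lifting.} Let $W(x)=\du{\ell+\nu}{\cG_x^1}$ and $e=W-U_h$. The function $W$ belongs to
$W^{1,t}(\Omega)$ for $t<2$. It tends to $+\infty$ at the points of $\supp\nu$, and away from them it is continuous
and of class $H^1$. Moreover, $a(W,v)=\du Fv-(e,v)$ for $v\in W^{1,4}(\Omega)$. If $(w,\cdot)_V=(f',\cdot)$, then
$(e,f')=\du{\ell+\nu}{w-N_hw}$. By \eqref{harnack} and Lemma \ref{green} b) with $\rho=1$,
\begin{equation}\label{eL2}
\|e\|\le CLh^{1+\varepsilon}\le Ch .
\end{equation}

\emph{Step 3: local means of $e$.} Fix $x$ and an index $n<j_*$. Put $P_jv=\rho_j^{-2}(\cG_x^{\rho_j},v)$ and
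$b_0=\min_{B_{\rho_n}(x)}U_h$. For $n<j\le j_*$ write $\rho=\rho_j$ and
$\mathcal D=\cG_x^{\rho}-\cG_x^{\rho/2}\in H^{1+s}\subset W^{1,4}$. The error of the projection of $\mathcal D$ onto
$V_h$ for the form $a+\rho^{-2}(\cdot,\cdot)$ is
\[
E(y)=3\rho^{-2}(\cG_y^\rho-G_y^\rho,\cG_x^{\rho/2}).
\]
Since $a(U_h,\mathcal D-E)=\du F{\mathcal D-E}$ and $a(U_h,E)=-\rho^{-2}(U_h,E)$, we have
\[
P_{j-1}e-P_je=a(e,\mathcal D)=\du FE+\rho^{-2}(U_h,E)-(e,\mathcal D).
\]
The last term is bounded by $C\rho h$. Let $m=|F|+\rho^{-2}U_h\,dx$ and $B=B_{C_1\rho L_\rho}(x)$. By \eqref{harnack},
\[
m(B\cap B_r(y))\le CL_\rho^3(b_0+\rho)\,r/\rho\quad(h\le r\le\rho),\qquad m(B)\le CL_\rho^5(b_0+\rho).
\]
Lemma \ref{green} b) and the Cauchy--Schwarz inequality give
$\int_B|E|\,dm\le CL_\rho^42^{-j(1+\varepsilon)}(b_0+\rho)$. By (R3) and Lemma \ref{green} a),
$|E(y)|\le CL_\rho e^{-\gamma|x-y|/(2\rho)}$. Together with \eqref{harnack}, this gives the same bound for the
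integral outside $B$ if the constant $C_1$ is large. Finally, $|P_{j_*}e|\le Ch$ by \eqref{eL2}. Summing over $j$,
\[
|P_ne|\le Ch+C\sum_{j>n}(1+j)^42^{-j(1+\varepsilon)}(b_0+2^jh)\le C(h+2^{-n}b_0),
\]
with $C$ independent of $n$. By (R3), $P_nU_h\ge cb_0$. Fix $n$ so that $C2^{-n}\le c$. Then, using
\eqref{harnack} again, $-Ch\le P_nW\le C(h+U_h(x))$.

\emph{Step 4: comparison.} We have $W(x)=P_nW+\du{F-e\,dx}{\cG_x^{\rho_n}}$. Put $d(x)=\dist(x,\supp\nu)$ and
$\Lambda=1+\log^+(h/d)$. By (R3) and \eqref{harnack}, the contribution of $\nu$ to the last term lies between $0$
and $Ch\Lambda(x)$, and the rest of that term is $O(h)$. So there is $C_2$ such that
\[
W\ge-C_2h\ \text{ in }\Ob,\qquad W\le C_2h\Lambda\ \text{ where }d\le2h .
\]
The argument of Lemma \ref{states} a) and (R2) show that $U$ is continuous, and that its multiplier is
nonnegative and vanishes where $U>0$. The function $v=(U-W-C_2h)^+$ vanishes near $\supp\nu$ and on $\{U=0\}$.
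Hence $\|v\|_V^2\le(U-W,v)_V=0$. Next let $v=(W-U-C_2h)^+$ where $d\ge h$, and $v=0$ elsewhere. This function
vanishes where $d\le2h$, so it belongs to $V$, and $\|v\|_V^2\le(W-U,v)_V\le0$. Altogether $|W-U|\le C_2h\Lambda$.
Since there are $O(h^{-2})$ nodes, $\|\Lambda\|\le C$, and \eqref{eL2} completes the proof.
\end{proof}

\section{Orders of convergence}

\subsection{Double convergence for a heat flux of arbitrary sign}

We first separate the error due to $\Gamma_1$ from the error due to the contact. Put $p_1=\chi_1p$ and
$f_1=\chi_1\bar u-2\nabla\chi_1\cdot\nabla p-p\Delta\chi_1$, and let $p_2=p-p_1$, $f_2=\bar u-f_1$. By \eqref{adj},
\begin{equation}\label{p1}
a(p_1,v)=(f_1,v)-\int v\,d\mu\quad\forall v\in V\cap C(\Ob),\qquad p_2=\cT f_2 .
\end{equation}
The linear functional $\cL(v,f)=(f_1,v)-(p_1,f)$ depends only on the values of $v$ and $f$ on $\supp\chi_1$.
Since $\bar u=0$ on $\cC$ and $\du{\bar\xi}p=0$,
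\begin{equation}\label{L0}
\cL(\bar u,\bar g)=-(q,p_1)_Q .
\end{equation}

\begin{lemma}\label{glue}
Let $O=\{\chi_3=1\}$. Suppose that $U_h\in K_{+h}$ and $r_h\in L^2(O)$ satisfy
$\|U_h-\bar u\|_O+\|r_h\|_O\le Ch$ and
\[
a(U_h,v)=(\bar g+r_h,v)-(q,v)_Q+\du{\nu_h}v\qquad\text{for all $v\in V_h$ supported in }O .
\]
Here $\nu_h\ge0$ is carried by nodes where $U_h=0$, and these lie in any given neighborhood of $\cC$ when $h$ is
small. Then, for small $h$ and large $\alpha$, there is a control $\tilde g$, with discrete state $\tilde u_h$ and
multiplier $\nu_h$, such that
\[
\|\tilde g-\bar g\|+\|\tilde u_h-\bar u\|\le C\delta,\qquad
(\tilde u_h,\tilde g)=(U_h,\bar g+r_h)\ \text{ near }\supp\chi_1 .
\]
Moreover, $w_h=\bar u_h-\tilde u_h$, $f_h=\bar g_h-\tilde g$ and $\cE=\|w_h\|+\|f_h\|$ satisfy
\begin{equation}\label{key}
c\,\cE^2\le C\delta\,\cE-\cL(w_h,f_h).
\end{equation}
\end{lemma}

\begin{proof}
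Let $d_h=y_h-U_h$. Then $\|d_h\|_O\le C\delta$ by Lemma \ref{linear}, and
$a(d_h,v)=-(r_h,v)+\du{\bar\xi-\nu_h}v$ for $v\in V_h$ supported in $O$. By Lemma \ref{cut} b), the $H^1$ norm of
$d_h$ near the closure of $\{0<\chi_2<1\}$ is $O(\delta)$. Lemma \ref{cut} a) then gives
\[
a_\alpha(\Pi_h(\chi_2d_h),v)=(F,v)+\du{\bar\xi-\nu_h}v\qquad\forall v\in V_h^\alpha,
\]
with $\|F\|\le C\delta$ and $F=-r_h$ near $\supp\chi_1$. Put $\tilde g=\bar g-F$ and
$\tilde u_h=y_h-\Pi_h(\chi_2d_h)$. At each node, $\tilde u_h=(1-\chi_2)y_h+\chi_2U_h$. This is nonnegative because
$y_h\to\bar u$ uniformly, and it vanishes on $\supp\nu_h$. Hence $\tilde u_h$ is the state of $\tilde g$. The
inequality $J_{h\alpha}(\bar g_h)\le J_{h\alpha}(\tilde g)$ now gives
\begin{equation}\label{expand}
\tfrac12\|w_h\|^2+\tfrac M2\|f_h\|^2\le-(\tilde u_h,w_h)-M(\tilde g,f_h)
\le C\delta\cE-\cL(w_h,f_h)-\big[(f_2,w_h)-(p_2,f_h)\big].
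\end{equation}

To bound the bracket, note that $p_2$ and $f_2$ vanish near $\supp\chi_0$. There $p_h=\cT_{h\alpha}f_2$ is discrete
harmonic, and its $L^2$ norm is $O(\delta)$ by Lemma \ref{linear}. By Lemma \ref{cut}, the function
$\tilde p_h=p_h-\Pi_h(\chi_0p_h)$ satisfies
\[
a_\alpha(\tilde p_h,v)=(f_2-F',v)\quad\forall v\in V_h^\alpha,\qquad\|F'\|+\|\tilde p_h-p_2\|\le C\delta .
\]
It vanishes on the supports of $\bar\xi_h$ and $\nu_h$. Therefore
$(f_2-F',w_h)=a_\alpha(\tilde p_h,w_h)=(f_h,\tilde p_h)$, and the bracket in \eqref{expand} is bounded in absolute
value by $C\delta\cE$.
\end{proof}

\begin{theorem}\label{A}
Let $\Omega$ be a Lipschitz polygon, let $q$ be piecewise Lipschitz, of any sign, and let the meshes be as in
Section 2.1. There are $h_0,\alpha_0,C>0$ such that, for $h\le h_0$ and $\alpha_0\le\alpha\le\infty$, every solution
$\bar g_h$ of $(P_{h\alpha})$ satisfies
\[
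\|\bar u_h-\bar u\|_{a_\alpha}\le C(h^\lambda+\delta_\alpha^{1/2}),\qquad
\|\bar g_h-\bar g\|+\|\bar u_h-\bar u\|\le C(h^{1/2}+\delta_\alpha).
\]
The optimal pair of $(P_\alpha)$ satisfies the same estimates with $h=0$.
\end{theorem}

\begin{proof}
The function $U=\chi_3\bar u+1-\chi_3$ vanishes exactly on $\cC$. It solves the problem of Theorem \ref{neumann}
with multiplier $\bar\xi$, with $k=-\chi_3q$, and with a source $f\in H$ equal to $\bar g+\bar u$ a.e.\ in $O$. Let
$U_h$ be the discrete solution. Then $\|U_h-U\|\le Ch$. Falk's estimate and $U\in H^{3/2}$ give
$\|U_h-U\|_V\le Ch^{1/2}$, so $U_h\to U$ uniformly by (R4). Thus Lemma \ref{glue} applies with $r_h=U-U_h$, and by
\eqref{L0}
\begin{equation}\label{upper}
\cL(\tilde u_h,\tilde g)\le-(q,p_1)_Q+Ch .
\end{equation}

On the other hand, by Lemma \ref{cut} a), $U_h'=\Pi_h(\chi_3\bar u_h)$ solves the discrete problem of Theorem
\ref{neumann} with multiplier $\bar\xi_h$. Its data are bounded in $H\times L^\infty(\partial\Omega)$, and on
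$\supp\chi_1$ they equal $\bar g_h+\bar u_h$ and $-q$. Let $U'$ be the continuous solution for these data, so that
$\|U'-U_h'\|\le Ch$. By \eqref{p1}, and since $U'$, $\mu$ and $p_1$ are nonnegative,
\[
(f_1,U')\ge a(U',p_1)\ge(\bar g_h+\bar u_h-U',p_1)-(q,p_1)_Q .
\]
As $U_h'=\bar u_h$ on $\supp\chi_1$, it follows that $\cL(\bar u_h,\bar g_h)\ge-(q,p_1)_Q-Ch$. With \eqref{upper} we
obtain $\cL(w_h,f_h)\ge-Ch$, and \eqref{key} gives $\cE\le C(\delta+h^{1/2})$. Since $2\lambda>1/2$, this proves the
second estimate. The first follows from (R5) and Lemma \ref{linear}:
\[
\|\bar u_h-\bar u\|_{a_\alpha}\le C\|\bar g_h-\bar g\|+\|u_{h\alpha\bar g}-\bar u\|_{a_\alpha}\le C\delta^{1/2}.
\]
For the last assertion, let $h\to0$ with $\alpha$ fixed.
\end{proof}

\subsection{Double convergence without contact where the flux is positive}

In this subsection we assume that
\begin{equation}\label{H}
\bar u>0\ \text{ on the closure of }\{x\in\Gamma_2:q(x)>0\}.
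\end{equation}
This holds trivially if $q\le0$. The set $\cC$ may still reach $\Gamma_2$ and its corners. We choose $\supp\chi_3$
disjoint from the closure of $\{q>0\}$.

By Lemma \ref{states} a), $\bar\xi$ is now a function with $0\le\bar\xi\le\bar g^-$. The control $\bar g+\bar\xi$ has
the same state as $\bar g$, and a smaller norm unless $\bar\xi=0$. Hence $\bar\xi=0$. This observation underlies the
reduction to a state constrained problem in \cite{CW}. The discrete multiplier is not covered by this argument,
but it is small. We identify it with its $H$-representative in $V_h^\alpha$.

\begin{lemma}\label{mult}
Under \eqref{H}, $\|\bar\xi_h\|\le Ch$ for small $h$ and large $\alpha$.
\end{lemma}

\begin{proof}
Let $z$ be a node with $\xi_z>0$. Take $\phi$ from Lemma \ref{positive} with $x=z$ and $n=n_0$, and put
$\hat\phi=\Pi_h(\chi_3\phi)$. Since $z$ is close to $\cC$, the decay of $\phi$ gives
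$\|\nabla(\phi-\hat\phi)\|\le Ch^3$. Also $a(\bar u_h,\phi)=-(\psi,\bar u_h)\le0$ and $(q,\hat\phi)_Q\le0$. Hence
\[
c\,\xi_z\le\du{\bar\xi_h}{\hat\phi}=a(\bar u_h,\hat\phi)-(\bar g_h,\hat\phi)+(q,\hat\phi)_Q\le Ch^3+(|\bar g_h|,\phi).
\]
By Lemma \ref{opt}, $\bar g_h(z)=0$. A point of $B_{\rho_j}(z)$ is joined to $z$ by a chain of $O(2^j)$ triangles, and
$\operatorname{osc}_T\bar g_h\le C\|\nabla\bar g_h\|_T$. So
$|\bar g_h|\le C2^{j/2}\|\nabla\bar g_h\|_{B_{C\rho_j}(z)}$ on $B_{\rho_j}(z)$, and
\[
\xi_z\le Ch^3+Ch^2\sum_{j\ge0}2^{-3j/2}\|\nabla\bar g_h\|_{B_{C\rho_j}(z)} .
\]
For fixed $j$, each point belongs to $O(4^j)$ of these discs. Therefore
$(\sum_z\xi_z^2)^{1/2}\le Ch^2(1+\|\nabla\bar g_h\|)\le Ch^2$. Finally,
$\|\bar\xi_h\|\le Ch^{-1}(\sum_z\xi_z^2)^{1/2}$.
\end{proof}

\begin{lemma}\label{ritz}
Assume \eqref{H} and put $u_1=\chi_3\bar u$. Then $u_1\in H^2(\Omega)$, $u_1(y)\le C|x-y|^2$ for $x\in\cC$ and
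$y\in\Ob$, and
\[
|N_hu_1(z)-u_1(z)|\le\tfrac12u_1(z)+C_0h^2L\qquad\text{at every node }z .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: growth.} We adapt the classical argument for quadratic growth \cite{C}. Since $\bar g$ is bounded,
$\nabla\bar u$ is bounded on $\supp\nabla\chi_3$, which contains no vertex. So $\Delta u_1\in L^\infty(\Omega)$.
Moreover, $u_1\ge0$, $u_1=0$ at all vertices, and $k=\partial_nu_1=-\chi_3q$ is nonnegative and Lipschitz on each
side. Representing $u_1(x_0)$ by means of $\cG_{x_0}^r$ and using (R3), we get
\begin{equation}\label{mean}
r^{-2}\int_{B_r(x_0)}u_1+\int_{\partial\Omega\cap B_r(x_0)}k\le C(u_1(x_0)+r^2).
\end{equation}
Suppose that $B_{3r}(x)$ contains no vertex and meets at most one side, and let $|x-x_0|\le Cr$. The local $H^2$
estimate, \eqref{mean} and the Lipschitz continuity of $k$ give
\[
\|D^2u_1\|_{B_r(x)}\le C\Big(r^{-3}\int_{B_{2r}(x)}u_1+r+\sup_{\partial\Omega\cap B_{2r}(x)}k\Big)
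\le C\Big(\frac{u_1(x_0)}r+r\Big).
\]
Covering dyadic annuli around a vertex $x_0$, we deduce $\|D^2u_1\|_{B_r(x_0)}\le Cr$. It follows that
\begin{equation}\label{morrey}
\|D^2u_1\|_{B_r(x)}^2\le C(r^2+u_1(x))\qquad\forall x\in\Ob,\ r>0 .
\end{equation}
Indeed, it suffices to consider $r^2\ge u_1(x)$; then the estimate at a vertex applies if there is one within
distance $Cr$, and the local estimate applies otherwise. The first two assertions follow from \eqref{mean},
\eqref{morrey} and the Sobolev inequality.

Let $\sigma(y)$ be $h$ plus the distance from $y$ to the set formed by $z$ and the vertices. Summing \eqref{morrey}
over dyadic radii gives
\begin{equation}\label{w1}
\|\sigma^{-1}D^2u_1\|^2\le C(L+u_1(z)/h^2).
\end{equation}

\emph{Step 2: jumps of the Green's function.} Let $G=G_z^1$. For an edge $e$, let $[G]_e$ be the jump of the normal
derivative of $G$, or the normal derivative itself if $e\subset\partial\Omega$. Let $\sigma_e$ be the value of
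$\sigma$ at the midpoint of $e$. We claim that
\begin{equation}\label{w2}
\sum_e\sigma_e^2[G]_e^2\le C\|G\|_V^2\le CL .
\end{equation}
Cover $\Ob$ by discs $B_r(x)$ with $r=c\sigma(x)$ and $c$ small, so that the discs $B_{5r}(x)$ have bounded overlap.
If $r\le Ch$, the contribution of the edges meeting $B_r(x)$ is bounded by the inverse inequality.

Otherwise $D=B_{5r}(x)$ is convex, meets at most one side, and contains neither $z$ nor a vertex. Take a radial
bump equal to $1$ on $B_{2r}(x)$ and supported in $B_{3r}(x)$. Combining it with its reflection in that side, by the
formula of Section 2.1, gives an admissible cut-off $\zeta$ with the same two properties. Let $G_D$ be the mean of
$G$ on $D$, and $\tilde G=\Pi_h(\zeta(G-G_D))$. By Lemma \ref{cut} a) and Poincar\'e's inequality,
$a(\tilde G,v)=(F,v)$ on $V_h$, where $F$ is supported in $D$, has mean zero, and $\|F\|\le Cr^{-1}\|G\|_{H^1(D)}$.

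Thus $\tilde G$ is the Galerkin approximation, in $V_h|_D$, of the solution $Y$ of the Neumann problem
$-\Delta Y=F$ in $D$. By convexity $\|D^2Y\|_D\le\|F\|$ \cite{G}. Extending and interpolating $Y$, we get
$\|\nabla(\tilde G-Y)\|_D\le Ch\|F\|$. Since $[Y]_e=0$, the trace inequality gives
\[
\sum_{e\cap B_r(x)\ne\emptyset}[G]_e^2\le C\big(h^{-2}\|\nabla(\tilde G-Y)\|_D^2+\|D^2Y\|_D^2\big)
\le Cr^{-2}\|G\|_{H^1(D)}^2 .
\]
Summation proves \eqref{w2}.

\emph{Step 3.} Let $v=u_1-\Pi_hu_1$. Then $\|v\|_{L^\infty(T)}\le Ch\|D^2u_1\|_T$ and
\[
N_hu_1(z)-u_1(z)=(v,G)_V=\sum_e[G]_e\int_ev+(v,G).
\]
By \eqref{w1} and \eqref{w2}, the absolute value of this is at most
$Ch^2L^{1/2}(L^{1/2}+u_1(z)^{1/2}/h)$. Young's inequality concludes the proof.
\end{proof}

Near a re-entrant corner, the pointwise error of $N_h$ for a source in $H$ is in general much larger than $h$.
The next lemma compensates for this by moving the point of evaluation.

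\begin{lemma}\label{shift}
Let $(w,\cdot)_V=(F,\cdot)$ with $F\in H$. Let $d=C_1hL^{1/2}$, where $C_1$ is a sufficiently large constant, and let
$h$ be small. If $N_hw\ge-t$ on $B_d(x)$ for every $x\in\cC$, with $t\ge0$, then
\[
\int w\,d\mu\ge-C(t+d\|F\|).
\]
\end{lemma}

\begin{proof}
Write $w=w_0+\sum c_iS_i$ as in (R2). By (R4), $\|N_hw_0-w_0\|_\infty\le ChL^{1/2}\|F\|$. Let $S=S_i$ and
$\kappa=\kappa_i$. We show that, at a point $y$ whose distance to the corner is $r\ge Ch$,
\begin{equation}\label{Serr}
|N_hS(y)-S(y)|\le ChL^{1/2}r^{\kappa-1}.
\end{equation}
The error $e=S-N_hS$ satisfies $\|e\|_V\le Ch^\kappa$. Duality and (R2) with exponent $1-\kappa$ give
$\|e\|_{L^{2/(1-\kappa)}}\le C\|e\|_{H^\kappa}\le Ch$. By H\"older's inequality,
$r^{-1}\|e\|_{B_{r/2}(y)}\le Chr^{\kappa-1}$. The same bound holds for $\|\nabla(S-\Pi_hS)\|_{B_{r/2}(y)}$ and so, by
Lemma \ref{cut} b), for $\|\nabla(N_hS-\Pi_hS)\|_{B_{r/4}(y)}$. Applying (R4), with $\rho=r$, to the interpolant of a
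cut-off of $N_hS-\Pi_hS$ proves \eqref{Serr}.

Now let $x\in\cC$. If $x$ is outside fixed small neighborhoods of the re-entrant corners, put $x'=x$. Otherwise let
$r$ be its distance to the nearby corner, with index $i$. In the complex coordinate $Z=x^{\kappa}$ the sector becomes
the upper half-plane, and $S=\operatorname{Re}Z$. Define $x'$ by
\[
Z'=Z+\tau(\sqrt{-1}\pm1),\qquad\tau=c\,d\,(r+d)^{\kappa-1},
\]
with the sign chosen so that $c_i(S(x)-S(x'))=|c_i|\tau$. For small $c$, differentiation of $Z^{1/\kappa}$ gives
$|x'-x|\le d$. Also $|Z'|\ge\max(\tau,|Z|-2\tau)\ge c'(r+d)^\kappa$. Here $c$ and $c'$ do not depend on $C_1$. If $C_1$
is large, \eqref{Serr} gives $|N_hS(x')-S(x')|\le\tau$, that is, $c_iN_hS(x')\le c_iS(x)$.

The corners far from $x$ are treated by \eqref{Serr} directly. In both cases we obtain
\[
-t\le N_hw(x')\le w(x)+|w_0(x')-w_0(x)|+Cd\|F\| .
\]
Extend $w_0$ to $H^2(\mathbb R^2)$, and let $v(x)$ be the mean of $|\nabla w_0|$ on the full disc of center $x$ and
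radius $d$. Then $|w_0(x')-w_0(x)|\le Cd(v(x)+\|F\|)$, so $w\ge-t-Cd(v+\|F\|)$ on $\cC$. The function $v$ is continuous
and $\|v\|_V\le C\|F\|$. By \eqref{p1}, $\int v\,d\mu\le C\|F\|$, and the lemma follows.
\end{proof}

\begin{theorem}\label{B}
In the setting of Theorem \ref{A}, assume \eqref{H}; for instance, let $q\le0$. Then, for small $h$ and large
$\alpha\le\infty$, every solution $\bar g_h$ of $(P_{h\alpha})$ satisfies
\[
\|\bar g_h-\bar g\|+\|\bar u_h-\bar u\|\le C\big(h|\log h|^{1/2}+h^{2\lambda}+\delta_\alpha\big).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{ritz}, $U_h=N_hu_1+C_0h^2L$ is nonnegative. It satisfies the hypotheses of Lemma \ref{glue} with
$\nu_h=0$ and $r_h=u_1-N_hu_1$. In the notation of that lemma, $w_h=\cT_{h\alpha}(f_h+\bar\xi_h)$, so
$\|w_h\|_V\le C(\cE+h)$ by Lemma \ref{mult}. By Lemma \ref{cut} a), $\Pi_h(\chi_2w_h)=N_hw$, where
\[
(w,\cdot)_V=(F,\cdot),\qquad\|F\|\le C(\cE+h),\qquad F=f_h+\bar\xi_h+w_h\ \text{ on }\supp\chi_1 .
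\]
On $\supp\chi_1$ we have $w_h=N_hw$, and $\|w-N_hw\|\le Ch\|F\|$. Hence \eqref{p1} gives
\[
\cL(w_h,f_h)\ge\int w\,d\mu+a(p_1,w)-(p_1,f_h)-Ch\|F\|\ge\int w\,d\mu+(p_1,\bar\xi_h)-Ch\|F\| .
\]
Taking local means of $p_1$ as nodal values gives a nonnegative element of $V_h^\alpha$ within $O(h)$ of $p_1$ in $H$.
So $(p_1,\bar\xi_h)\ge-Ch\|\bar\xi_h\|\ge-Ch^2$. Within distance $d$ of $\cC$, Lemma \ref{ritz} gives
$N_hw=\bar u_h-U_h\ge-U_h\ge-Ch^2L$. By Lemma \ref{shift},
\[
\cL(w_h,f_h)\ge-Ch^2L-ChL^{1/2}\cE .
\]
Now \eqref{key} yields $\cE\le C(\delta+hL^{1/2})$.
\end{proof}

\subsection{Optimality of the orders}

\begin{theorem}\label{lower}
Let $q=0$, and let $b,M>0$ be arbitrary.

a) For large $\alpha<\infty$, the optimal pair $(\bar g_\alpha,\bar u_\alpha)$ of $(P_\alpha)$, which is the limit of the
discrete optimal pairs as $h\to0$, satisfies
\[
\|\bar g_\alpha-\bar g\|+\|\bar u_\alpha-\bar u\|\ge c\,\delta_\alpha,\qquad
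\|\bar u_\alpha-\bar u\|_{a_\alpha}\ge c\,\delta_\alpha^{1/2}.
\]

b) Let $\omega\ge\pi$ and let $h$ be small. Then $\|\bar u_h-\bar u\|_V\ge ch^\lambda$ for every $\alpha$. For
$\alpha=\infty$ we also have $\|\bar g_h-\bar g\|+\|\bar u_h-\bar u\|\ge ch^{2\lambda}$.
\end{theorem}

\begin{proof}
We know that $\bar u=b+\cT\bar g$ and $\bar g\le0$. Also $\bar g\ne0$, since otherwise $\bar u=b$, $\mu=0$ and
\eqref{adj} fails. Suppose that $\omega\ge\pi$, and take polar coordinates at a junction of angle $\omega$, with
$\theta=0$ on $\Gamma_1$. The strong maximum principle and Hopf's lemma give
\begin{equation}\label{hopf}
b-\bar u\ge c\,r^\lambda\sin(\lambda\theta)
\end{equation}
on a small arc $r=r_0$. By comparison, \eqref{hopf} holds for all $r\le r_0$. In particular,
$\partial_n\bar u\ge cr^{\lambda-1}$ on the adjacent part of $\Gamma_1$.

a) Let $\Phi$ be the flux of $\bar u$, and $e=(\cT_\alpha-\cT)\bar g$. Then $a_\alpha(e,v)=-\Phi(v)$ on $V$, and so
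$(\bar g,e)=\|e\|_{a_\alpha}^2=\|\Phi\|_*^2$. The following test functions show that $\|\Phi\|_*^2\ge c\delta_\alpha$.
\begin{itemize}
\item If $\omega<\pi$, take $v=1$. Then $\Phi(v)=-\int_\Omega\bar g>0$ and $\|v\|_{a_\alpha}^2\le C\alpha$.
\item If $\omega=\pi$, take $v=((r+1/\alpha)^{-1/2}-r_0^{-1/2})^+$. Then $\Phi(v)\ge c\log\alpha$ and
$\|v\|_{a_\alpha}^2\le C\alpha\log\alpha$.
\item If $\omega>\pi$, take $v=(1-\alpha r)^+$. Then $\Phi(v)\ge c\alpha^{-\lambda}$ and $\|v\|_{a_\alpha}\le C$.
\end{itemize}
The multiplier of $\bar u_\alpha$ vanishes for the same reason as $\bar\xi$. Thus
$\bar u_\alpha-\bar u=e+\cT_\alpha(\bar g_\alpha-\bar g)$. Multiplying by $\bar g$ gives the first inequality. The second
follows because $\|\bar g_\alpha-\bar g\|\le C\delta_\alpha$ by Theorem \ref{A}.

b) In the decomposition (R1) of $b-\bar u$, the regular part is $O(r^{2-2/t_0})$, and $2-2/t_0>1/2\ge\lambda$. By
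\eqref{hopf}, the singular coefficient at the junction is not zero. Scaling on a triangle with a vertex at the
junction gives
\[
\inf_{v\in V_h}\|\nabla(\bar u-v)\|\ge ch^\lambda-Ch^{2-2/t_0},
\]
which proves the first inequality. For $\alpha=\infty$, Galerkin orthogonality gives
\[
\|\nabla(\cT-\cT_{h\infty})\bar g\|^2=(\bar g,\bar u-\bar u_h)+(\cT_{h\infty}\bar g,\bar g_h-\bar g)
+\du{\bar\xi_h}{\cT_{h\infty}\bar g}.
\]
The left side is at least $ch^{2\lambda}$. The last term is nonpositive, because $\cT_{h\infty}\bar g\to\bar u-b$
uniformly and $\bar u-b=-b$ on $\cC$. This proves the second inequality.
\end{proof}

\section{Conclusion}

For plane polygons, quasi-uniform meshes and piecewise Lipschitz fluxes, the three arrows of the commutative
diagram of \cite{OT} that end at $(P)$ now have explicit orders. For the optimal controls and states in $H$ they are
\[
\begin{array}{ccc}
(P_{h\alpha})&\xrightarrow{\quad\alpha\to\infty\quad}&(P_{h\infty})\\[2mm]
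{\scriptstyle h\to0}\Big\downarrow&\searrow\ {\scriptstyle O(\epsilon_h+\delta_\alpha)}&
\Big\downarrow{\scriptstyle O(\epsilon_h)}\\[2mm]
(P_\alpha)&\xrightarrow{\quad O(\delta_\alpha)\quad}&(P)
\end{array}
\]
where $\epsilon_h=h^{1/2}$ in general and $\epsilon_h=h|\log h|^{1/2}+h^{2\lambda}$ under \eqref{H}. In the energy norm
the optimal states converge with order $h^\lambda+\delta_\alpha^{1/2}$ for any sign of $q$, and this is sharp in each
parameter when $\omega\ge\pi$. The estimates hold for all discrete global minimizers, although $J_{h\alpha}$ need not
be convex. We have not settled whether \eqref{main3} holds without \eqref{H}, whether its factor $|\log h|^{1/2}$ is
needed, or whether the discrete optimal control is unique.

\end{document}
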